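\documentclass[twoside]{aiml22}

\usepackage{aiml22macro}
\usepackage{amsmath}
\usepackage{amssymb}

\def\lastname{}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\Fr}{\mathbf{Fr}}
\newcommand{\up}{{\uparrow}}
\newcommand{\down}{{\downarrow}}
\newcommand{\wire}{\mathsf{wire}}
\newcommand{\twice}{\mathsf{twice}}

\begin{document}

\begin{frontmatter}
\title{A dichotomy for logics of coalitional ability over classes of stit frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In stit (sees to it that) logic, a group is able to ensure $\phi$ if it has a joint choice all of whose outcomes satisfy $\phi$. The fragment that speaks only of such abilities has a simple logic over the class of all frames. A particular theory of agency, however, admits only some frames, for instance those that validate its postulates. We determine when the fragment stays simple under every such restriction.

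Fix finitely many agents and a family of coalitions, and take the atemporal language with historical necessity. Call the family hierarchical if the agents can be arranged in a forest so that each non-empty coalition consists of one agent and all her superiors. For a hierarchical family, satisfiability over every non-empty class of stit frames is NP-complete for ability formulas and in NEXPTIME for arbitrary stit formulas, and frame consequence is decidable. For every other family, classes of stit frames determine continuum many ability logics, and a single ability axiom defines a class whose ability logic is $\Pi^1_1$-hard. This happens already for two agents and their coalition. Indeterminism is essential here: over every non-empty class of deterministic frames, the ability fragment is NP-complete for any family.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Stit theory describes action by means of choices \cite{belnap,horty}. At a given moment, the choices of each agent partition the possible histories, and the choices of a group are the intersections of the choices of its members. A group $C$ sees to it that $\phi$, written $[stit]_C\phi$, if $\phi$ holds throughout its current choice. It is \emph{able} to see to it that $\phi$ if $\Diamond[stit]_C\phi$ holds.

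The full language is computationally expensive. With individual operators for at least two agents it is NEXPTIME-complete \cite{balbiani}. With all coalitions of at least three agents it is undecidable and not finitely axiomatisable \cite{herzig}. Decidable fragments have been obtained by restricting the coalitions \cite{schwarz} or the nesting of operators \cite{lorini,semmling}. Khaitovich \cite{khaitovich} proposed to keep only individual abilities. He gave them a neighbourhood semantics in which choices may overlap, argued that this relaxation is modally invisible, and asked for the complexity of the fragment.

Over the class of all frames, NP-completeness of the ability fragment is essentially contained in \cite{lorini}. But theories of agency add assumptions. They may bound the number of choices, limit indeterminism, or postulate relations between the abilities of different groups. The ability fragment is a safe replacement for the full language only if it remains manageable under such assumptions. So we ask: \emph{for which families of coalitions does every class of stit frames have a well-behaved ability logic?}

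Theorem \ref{main} answers this for each fixed finite set of agents. There is exactly one obstruction: two agents and three coalitions, one containing just the first of the two, one containing just the second, and one containing both. Without it, every non-empty class of frames, definable or not, has an NP-complete satisfiability problem for ability formulas. With it, one ability axiom defines a class of frames whose logic has no recursive axiomatisation. The corresponding neighbourhood logic is always decidable (Proposition \ref{nbh}). Thus the requirement that choices be disjoint, harmless as it looks, can make the difference between decidability and $\Pi^1_1$-hardness.

The closest precedent for the positive half is the work on $\mathbf{S5}^2$, which is the stit logic of two individual agents. Bezhanishvili and Marx \cite{marx} and Bezhanishvili and Hodkinson \cite{hodkinson} showed that its consistent proper normal extensions have NP-complete satisfiability problems. We take from them the plan of combining small models with a better-quasi-ordering of frames. We also use the modular-sum construction familiar from representations of effectivity functions \cite{pauly}. Highly undecidable frame consequence goes back to Thomason \cite{thomason}. The difficulty in our setting is that an ability formula has the same truth value at all points, so it cannot move from one point to another. The term ``hierarchical'' is borrowed from the same condition on conjunctive queries \cite{dalvi}.

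\section{Basic theory of group choice and ability}

Fix a finite set of agents $Ags=\{1,\ldots,n\}$ and a family $\CC\subseteq 2^{Ags}$ with $\emptyset\in\CC$. Its members are called \emph{coalitions}. \emph{Stit formulas} are given by
\[
\phi ::= p \mid \neg\phi \mid \phi\lor\phi \mid [stit]_C\phi \qquad (C\in\CC).
\]
Historical necessity $\Box$ is $[stit]_\emptyset$, and $\Diamond$ is its dual. We put
\[
[C]\phi := \Diamond[stit]_C\phi, \qquad \langle C\rangle\phi := \neg[C]\neg\phi .
\]
\emph{Ability formulas} are built from variables by Boolean connectives and the operators $[C]$ with $C\in\CC$. We use $\Box$ in them too, since it is equivalent to $[\emptyset]$.

\begin{definition}[Stit frames]
A \emph{stit frame} is a tuple $F=\langle W,\{Choice_i\}_{i\in Ags}\rangle$, where $W\neq\emptyset$, each $Choice_i$ is a partition of $W$, and agents are \emph{independent}: $X_1\cap\ldots\cap X_n\neq\emptyset$ whenever $X_i\in Choice_i$ for all $i$.

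A \emph{$C$-profile} selects one choice for each member of $C$. The intersection of the selected choices is a \emph{$C$-choice}; the only $\emptyset$-choice is $W$. The $Ags$-choices are called \emph{cells}. A frame is \emph{deterministic} if all its cells are singletons.
\end{definition}

\begin{definition}[Semantics]
A model is a frame with a valuation. Variables and Boolean connectives are treated as usual, and $[stit]_C\phi$ is true at $w$ iff $\phi$ is true throughout the $C$-choice containing $w$.
\end{definition}

Hence $[C]\phi$ says that \emph{some $C$-choice is included in} the truth set of $\phi$, and $\langle C\rangle\phi$ says that \emph{every $C$-choice meets} it. The \emph{ability logic} of a class of frames is the set of ability formulas valid in it. We write $\Fr(\alpha)$ for the class of stit frames that validate $\alpha$.

Nothing is lost by leaving time out. In a branching-time frame with agents and choices (a BT+AC frame), truth at an index $m/h$ depends only on the stit frame formed by the histories through $m$. So a class of BT+AC frames has the logic of the class of its moments. Conversely, every stit frame occurs at the root of a two-level tree. The other moments of that tree carry the one-point frame, which validates whatever some frame validates. Theorem \ref{main} therefore holds for BT+AC frames as well.

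The semantics makes sense on any non-empty set with a partition into $C$-choices for each $C\in\CC$. For two such structures, we call $G$ an \emph{image} of $F$ if some surjection $F\to G$ maps every $C$-choice onto a $C$-choice, for every $C\in\CC$. Such a map is a bounded morphism. By pulling back the valuation, every formula satisfiable in $G$ is satisfiable in $F$.

\section{Classifying families of coalitions: tame and wild cases}

\begin{definition}[Hierarchical families]
The family $\CC$ is \emph{hierarchical} if there are no distinct agents $i,j$ such that $\{i\}$, $\{j\}$ and $\{i,j\}$ all occur among the sets $C\cap\{i,j\}$ with $C\in\CC$.
\end{definition}

Given a forest on $Ags$, call the proper ancestors of $i$ her \emph{superiors}, and let $\up i$ consist of $i$ and her superiors.

\begin{proposition}\label{forest}
$\CC$ is hierarchical iff there is a forest on $Ags$ in which every non-empty coalition has the form $\up i$.
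\end{proposition}

\begin{proof}
Let $\CC(i)$ be the set of coalitions containing $i$. If $\CC$ is hierarchical, any two of these sets are nested or disjoint. Number the agents so that $|\CC(i)|$ is non-increasing. Make $j$ a superior of $i$ if $j<i$ and they share a coalition; then $\CC(j)\supseteq\CC(i)\neq\emptyset$. This relation is transitive, and any two superiors of an agent are comparable, so it is a forest. A non-empty coalition equals $\up i$ for its largest member $i$.

Conversely, if two agents belong to a set $\up k$, then one is a superior of the other and belongs to all her coalitions.
\end{proof}

Individual agents, disjoint teams and chains of coalitions give hierarchical families, and so does $\{\emptyset,\{1\},\{1,2\},\{1,3\},\{4\}\}$. For $n\geq2$, the individuals together with the grand coalition do not, although their stit logic over all frames is decidable \cite{schwarz}.

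\begin{theorem}[Dichotomy]\label{main}
Fix a finite set $Ags$ and a family $\CC$ containing $\emptyset$.

If $\CC$ is hierarchical, then the following hold.
\begin{itemize}
\item[(A1)] For every non-empty class $\KK$ of stit frames, satisfiability in $\KK$ is NP-complete for ability formulas and in NEXPTIME for stit formulas.
\item[(A2)] It is decidable, given stit formulas $\alpha$ and $\phi$, whether $\phi$ is valid in $\Fr(\alpha)$. This is so iff $\phi$ is valid in the finite members of $\Fr(\alpha)$.
\end{itemize}

If $\CC$ is not hierarchical, then the following hold.
\begin{itemize}
\item[(B1)] There is an ability formula $\alpha$ such that the ability logic of $\Fr(\alpha)$ is $\Pi^1_1$-hard, and the ability logic of its finite members is not recursively enumerable.
\item[(B2)] Classes of finite stit frames determine continuum many ability logics.
\end{itemize}
\end{theorem}

In particular, there are only countably many ability logics of classes of stit frames iff $\CC$ is hierarchical.

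\subsection{Hierarchical families: small models}

Take a forest as in Proposition \ref{forest}. Enlarging the language only strengthens the upper bounds, so in this subsection we assume that $\CC$ consists of $\emptyset$ and all the sets $\up i$. When a formula $\phi$ is given, $m$ is the length of $\neg\phi$, and ``subformula'' means subformula of $\neg\phi$.

We first separate the agents with boundedly many choices from the others. For $S\subseteq Ags$ and positive integers $k=(k_i)_{i\notin S}$, let $\FF(S,k)$ be the class of frames in which each $i\notin S$ has exactly $k_i$ choices. We identify the profiles of these agents with the elements of
\[
B=\prod_{i\notin S}\{1,\ldots,k_i\}.
\]
A subclass of $\FF(S,k)$ is \emph{unbounded} if, for every $\ell\in\mathbb{N}$, it has a member in which all agents of $S$ have at least $\ell$ choices.

\begin{lemma}\label{split}
Every class of stit frames is a finite union of classes, each of which is an unbounded subclass of some $\FF(S,k)$.
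\end{lemma}

\begin{proof}
We prove this for $\KK\subseteq\FF(S,k)$ by induction on $|S|$; the lemma is the case $S=Ags$. If $\KK$ is empty or unbounded, we are done. Otherwise there is $\ell$ such that every member has an agent $i\in S$ with fewer than $\ell$ choices. Split $\KK$ according to $i$ and her number of choices, and apply the induction hypothesis.
\end{proof}

\begin{lemma}\label{small}
If $\phi$ is satisfiable in $\FF(S,k)$, then it is satisfiable in a member of $\FF(S,k)$ with at most $|B|2^{m(n+1)}$ points. For an ability formula, $|B|m(m+1)^n$ points suffice.
\end{lemma}

\begin{proof}
Fix a model of $\phi$. The \emph{type} of a point is the set of subformulas true at it. Give $2^m$ new choices to each agent in $S$, and $k_i$ to each $i\notin S$.

For each $C\in\CC$ we assign to each new $C$-profile $c$ an old $C$-choice $X_c$. The empty profile gets $W$. Suppose that $X_c$ is defined for a profile $c$ of the superiors of $j$. To each extension of $c$ by a new choice of $j$, assign the intersection of $X_c$ with some old choice of $j$. Do this so that every type realised in $X_c$ is realised in one of the assigned sets. This is possible: for $j\in S$ one set per type is available, and for $j\notin S$ we can use all her old choices.

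The new points are the pairs $(c,t)$, where $c$ is a new $Ags$-profile and $t$ is a type realised in $X_{c|C}$ for every $C\in\CC$. The point $(c,t)$ lies in the cell $c$ and satisfies the variables in $t$. For a fixed $c$, the sets $X_{c|C}$ are built from one old choice per agent. They therefore intersect, and the new cell is non-empty.

Let $c$ be a new $C$-profile with $C\in\CC$. The types occurring in its choice are exactly those realised in $X_c$. Indeed, a type realised in $X_c$ is realised in $X_{c|D}$ for each coalition $D\subseteq C$, and we can extend $c$ one agent at a time, superiors first, keeping the type realised. By induction on subformulas $\psi$, it follows that $(c,t)$ satisfies $\psi$ iff $\psi\in t$. The case $C=\emptyset$ shows that a type containing $\phi$ occurs. This proves the first bound.

Now let $\phi$ be an ability formula, and treat $[C]$ as primitive. In the original model, fix a witnessing $C$-profile for each true subformula $[C]\psi$. For each $i\in S$, keep the at most $m$ choices used in these profiles and merge her other choices into one. The witnesses survive, and every new $C$-choice is a union of old ones. So no subformula changes its truth value. Finally, shrink each cell to a non-empty set of at most $m$ points that contains a counterexample to every subformula failing somewhere in that cell. This too preserves truth values, and it keeps a point at which $\neg\phi$ fails.
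\end{proof}

The models just obtained lie in $\FF(S,k)$, but we have to relate them to an arbitrary subclass. There are two cases. Call $S$ a \emph{chain} if any two of its members are comparable in the forest.

\begin{lemma}\label{mix}
Suppose that $S$ is not a chain, and let $G\in\FF(S,k)$ have $g<\infty$ points. Then $G$ is an image of every $F\in\FF(S,k)$ in which all agents of $S$ have at least $g^2$ choices.
\end{lemma}

\begin{proof}
Enumerate each cell of $G$ by $\mathbb{Z}_g$, with repetitions if necessary. For $i\notin S$, identify her choices in $F$ and in $G$. For $i\in S$, map her choices in $F$ onto the set of pairs $(X_i,l_i)$, where $X_i$ is a choice of $i$ in $G$ and $l_i\in\mathbb{Z}_g$. A point of $F$ thus determines a cell of $G$ and numbers $l_i$. Send it to the point of that cell with number $\sum_{i\in S}l_i$.

Each $C$-choice is mapped into the corresponding $C$-choice of $G$. Every coalition is a chain, so some agent of $S$ is outside $C$. The agents outside $C$ can select any cell of the target choice, and this agent can give the sum any value. By independence, the $C$-choice is mapped onto its target. The case $C=\emptyset$ gives surjectivity.
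\end{proof}

Suppose next that $S=\{i_1,\ldots,i_d\}$ is a chain, listed from the top. Then each set $C\cap S$ is an initial segment of the list, and frames can be regarded as trees.

\begin{definition}[Trees]
A \emph{tree of height $0$} is a family $(W_b)_{b\in B}$ of disjoint non-empty sets. The points of $W_b$ have \emph{colour} $b$. A \emph{tree of height $h+1$} is a non-empty family of disjoint trees of height $h$, called its \emph{children}.

In a tree of height $d$, a \emph{$C$-choice} consists of the points that lie in a given subtree at depth $|C\cap S|$ and whose colours have a given restriction to $C\setminus S$.
\end{definition}

Every frame in $\FF(S,k)$ is a tree with the same $C$-choices: branch on the choices of $i_1,\ldots,i_d$ in turn. Conversely, a tree of height $d$ whose branching depends only on depth comes from such a frame.

For trees of equal height, define $Q\preceq P$ recursively. At height $0$ it means that $Q$ has at most as many points of each colour as $P$. At greater heights it means that there is a surjection $\pi$ from the children of $P$ onto those of $Q$ with $\pi(P')\preceq P'$ for every child $P'$ of $P$. This is a quasi-order.

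For $r\geq1$, the \emph{$r$-shape} of a tree of height $0$ records the number of points of each colour. The $r$-shape of a higher tree records the number of children of each $r$-shape. In both cases, numbers above $r$ are replaced by $r$. There are finitely many $r$-shapes of each height.

\begin{lemma}\label{trees}
For trees of height $d$ the following hold.
\begin{itemize}
\item[(i)] If $Q\preceq P$, then $Q$ is an image of $P$.
\item[(ii)] The finite trees are well-quasi-ordered by $\preceq$.
\item[(iii)] If $Q$ has at most $r$ points, then whether $Q\preceq P$ depends only on $Q$ and the $r$-shape of $P$.
\item[(iv)] A stit formula satisfiable in $P$ is satisfiable in a finite $Q\preceq P$ whose size is bounded by a computable function of $m$, $|B|$ and $d$.
\item[(v)] A stit formula satisfiable in $P$ is satisfiable in a tree of the same $r$-shape whose size, for fixed $r$, $B$ and $d$, is polynomial in $m$.
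\end{itemize}
\end{lemma}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{proof}(Theorem \ref{main}, A1)
NP-hardness is inherited from propositional logic. For the upper bounds, Lemma \ref{split} lets us assume that $\KK$ is an unbounded subclass of $\FF(S,k)$.

If $S$ is not a chain, Lemmas \ref{small} and \ref{mix} show that $\KK$ and $\FF(S,k)$ satisfy the same formulas. So it suffices to guess and check a model of the size given in Lemma \ref{small}.

If $S$ is a chain, let $\down\KK$ be the class of finite trees $Q$ such that $Q\preceq P$ for some $P\in\KK$. By Lemma \ref{trees}(i) and (iv), $\KK$ and $\down\KK$ satisfy the same formulas. The finite trees outside $\down\KK$ form an upward closed class. By (ii), it is generated by finitely many trees; let $r\geq1$ bound their sizes. By (iii), membership of a finite tree in $\down\KK$ depends only on its $r$-shape. By (v), it suffices to guess a tree of polynomial size with a valuation, and to check that it satisfies $\phi$ and that its $r$-shape is on a fixed finite list. In this case even stit formulas are handled in NP.
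\end{proof}

\begin{proof}(Theorem \ref{main}, A2)
We show that for every frame $F$ there is a finite frame $F'$, of size computably bounded in $\alpha$ and $\phi$, such that each of $\neg\alpha$ and $\neg\phi$ is satisfiable in $F$ iff it is satisfiable in $F'$. Both claims follow.

Put $\ell_0=1$. Given $\ell_t$, let $r_t$ bound the sizes in Lemmas \ref{small} and \ref{trees}(iv), for both formulas, all $d\leq n$ and all $|B|\leq\ell_t^{\,n}$. Let $s_t$ bound the number of $r_t$-shapes of height at most $n$ over any such $B$. Put
\[
\ell_{t+1}=\ell_t+r_t^2+r_ts_t .
\]
Since there are $n$ agents, there is $t\leq n$ such that no agent's number of choices in $F$ lies in $(\ell_t,\ell_{t+1}]$. Let $S$ be the set of agents with more than $\ell_{t+1}$ choices. Then $F\in\FF(S,k)$ with $|B|\leq\ell_t^{\,n}$.

If $S$ is not a chain, let $F'$ be the deterministic member of $\FF(S,k)$ in which every agent of $S$ has $\ell_{t+1}$ choices. By Lemmas \ref{small} and \ref{mix}, for each of our two formulas, satisfiability in $F$, in $F'$ and in $\FF(S,k)$ coincide.

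If $S$ is a chain, Lemma \ref{trees}(i), (iii) and (iv) show that satisfiability of the two formulas in a tree depends only on its $r_t$-shape. Rebuild $F$ from the bottom up. At height $0$, keep $r_t$ points of each colour, or all if there are fewer. At each higher subtree, keep $r_t$ children of each shape, or all if there are fewer. There were more than $r_ts_t$ children, so some shape is kept $r_t$ times. Add copies of a child of that shape until there are exactly $\ell_{t+1}$ children. The result has the $r_t$-shape of $F$ and constant branching, so it is the required frame.
\end{proof}

\subsection{Other families: indeterminism as a code}

Suppose now that $\CC$ is not hierarchical. After renaming agents, there are coalitions $C_1,C_2,C_3$ whose intersections with $\{1,2\}$ are $\{1\}$, $\{2\}$ and $\{1,2\}$. We call their choices \emph{rows}, \emph{columns} and \emph{boxes}, respectively.

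An ability formula can demand that every row meet a set. It cannot directly demand that every row meeting one set meet another. We get around this by making so many demands that a row has no spare points with which to satisfy them.

Take fourteen variables $z_{jl}$, where $0\leq j\leq3$ and $0\leq l\leq j+1$. The $j+2$ variables with first index $j$ form \emph{group $j$}. Let $z$ be the disjunction of all fourteen, and write $z_j$ for $z_{j0}$. The formula $\wire$ is the conjunction of
\begin{itemize}
\item[(W1)] $\Box\neg(z_{jl}\land z_{j'l'})$, for $(j,l)\neq(j',l')$;
\item[(W2)] $\langle C_1\rangle z_{jl}\land\langle C_2\rangle z_{jl}$, for all $(j,l)$;
\item[(W3)] $\langle C_3\rangle(\neg z\lor z_{0l_0}\lor z_{1l_1}\lor z_{2l_2}\lor z_{3l_3})$, for all $l_0,\ldots,l_3$.
\end{itemize}
We identify variables with their truth sets. Then (W3) says that every box included in $z$ meets all the sets of some group.

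A \emph{wiring} of a frame is a valuation of the $z_{jl}$ that makes $\wire$ true. It is \emph{tight} if every row and every column contains exactly one point of each of $z_0,\ldots,z_3$. With new variables $s,p$, put
\[
\twice_{C,j}:=[C]s\land\langle C\rangle(\neg s\lor(z_j\land p))\land\langle C\rangle(\neg s\lor(z_j\land\neg p)).
\]
If this is true, a $C$-choice included in $s$ contains two points of $z_j$. Conversely, if a $C$-choice contains two such points, the formula becomes true when $s$ is that choice and $p$ holds at just one of them. Let $\twice$ be the disjunction of these formulas for $C\in\{C_1,C_2\}$ and $j\leq3$. A wiring is tight iff no valuation of $s,p$ makes $\twice$ true.

In a tight wiring, each $z_j$ is a perfect matching between rows and columns. We obtain permutations $f_0,\ldots,f_3$ of the set $X$ of rows as follows. Given a row $x$, take the column of its $z_0$-point, and let $f_jx$ be the row of the $z_j$-point of that column. Then $f_0$ is the identity. We write $f,g,h$ for $f_1,f_2,f_3$, and call $\langle X,f,g,h\rangle$ the \emph{structure of the wiring}.

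\begin{lemma}\label{rigid}
Let $f,g,h$ be permutations of a non-empty set $X$ such that $x,fx,gx,hx$ are distinct for every $x$. There is a stit frame $F_X$, finite if $X$ is, that has a wiring and in which every wiring is tight and has structure $\langle X,f,g,h\rangle$.
\end{lemma}

\begin{proof}
Agents $1$ and $2$ have choices indexed by $X$, and every other agent has one choice. So boxes are cells. The cell in row $x$ and column $y$ has $j+2$ points if $x=f_jy$ for some $j\leq3$, and one point otherwise. Each row and each column has exactly four \emph{large} cells, of sizes $2,3,4,5$. Putting the $l$-th point of each cell of size $j+2$ into $z_{jl}$ gives a wiring.

Consider any wiring. Each group has at least two disjoint sets, so by (W3) the one-point cells lie outside $z$. A row has fourteen points in large cells, and it must meet fourteen disjoint sets. Hence all these points lie in $z$, and each $z_{jl}$ contains exactly one of them. The same holds for columns, so the wiring is tight.

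By (W3), each large cell meets all the sets of some group. Different cells of a row do so for different groups, since each set occurs only once in the row. The four groups thus account for all fourteen points, and each large cell consists exactly of the points of its group. So group $j$ occupies the cell of size $j+2$, and the structure is the given one.
\end{proof}

A \emph{local sentence} is a finite conjunction of first-order sentences $\forall x\,\theta$ and $\exists x\,\theta$, where $\theta$ is quantifier-free, has no equality, and uses only unary predicates and the function symbols $f,g,h$. It is \emph{realisable} in $\langle X,f,g,h\rangle$ if it is true under some interpretation of the predicates.

\begin{lemma}\label{translate}
From a local sentence $\sigma$ one can compute an ability formula $\sigma^*$ with the following property. A tight wiring of a stit frame extends to a valuation making $\sigma^*$ true iff $\sigma$ is realisable in the structure of the wiring.
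\end{lemma}

\begin{proof}
We first normalise $\sigma$, preserving realisability. Replace each $\exists x\,\theta$ by $\exists x\,p(x)\land\forall x(p(x)\to\theta)$ with $p$ new. Eliminate nested function symbols by definitions $\forall x(p'(x)\leftrightarrow p(f_jx))$. Pass to conjunctive normal form. Every conjunct is now of one of the forms
\[
\exists x\,p(x), \qquad \forall x\bigvee_{j\leq3}\theta_j(f_jx),
\]
where the $\theta_j$ are Boolean combinations of predicates. Regard the predicates as propositional variables distinct from the $z_{jl}$, and translate these conjuncts as
\[
\Diamond(z_0\land p), \qquad \langle C_2\rangle\bigvee_{j\leq3}(z_j\land\theta_j).
\]
Let $\sigma^*$ be the conjunction of the translations and of the formulas
\[
\langle C_1\rangle\big((z_j\land\neg p)\lor(z_{j'}\land p)\big)
\]
for all predicates $p$ and all $j,j'\leq3$.

In a tight wiring, the last formulas say that $p$ has the same value at the four distinguished points of each row. So they make $p$ a predicate of rows, and every predicate of rows arises in this way. The four distinguished points of a column lie in the rows $f_0x,\ldots,f_3x$, and $x$ runs over all rows as the column varies. Hence each translation is true iff the conjunct it translates is true.
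\end{proof}

\begin{proof}(Theorem \ref{main}, B1)
Let $\delta(x)$ abbreviate $q(hx)\leftrightarrow\neg q(fgx)$. Note that $\delta(x)$ implies $hx\neq fgx$. Put
\begin{align*}
\sigma_1&:=\exists x\,(p(fgx)\land\neg p(gfx)),\\
\sigma_2&:=\exists x\,v(x)\land\forall x\,\big(v(x)\to v(fx)\land\delta(x)\big),\\
\alpha&:=\wire\to\neg(\twice\lor\sigma_1^*\lor\sigma_2^*).
\end{align*}
The sentence $\sigma_1$ is realisable iff $fg\neq gf$. By Lemma \ref{translate}, a frame validates $\alpha$ iff every wiring is tight and has a structure in which $fg=gf$ and $\sigma_2$ is not realisable.

A domino system $\tau$ is a finite set $T$ of tiles with horizontal and vertical compatibility relations $H,V\subseteq T^2$. Harel \cite{harel} proved that it is $\Sigma^1_1$-complete to decide, given $\tau$ and $t_0\in T$, whether $\tau$ tiles $\mathbb{N}^2$ with $t_0$ occurring infinitely often in the bottom row. Use a predicate $p_t$ for each tile, and let $u(x)$ be $\bigvee_t p_t(x)$. Let $\mathsf{tile}_\tau$ be the local sentence saying that the $p_t$ are disjoint, that $\exists x\,u(x)$, and that for each $t$
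\[
\forall x\,\Big(p_t(x)\to\bigvee_{(t,t')\in H}p_{t'}(fx)\ \land\bigvee_{(t,t')\in V}p_{t'}(gx)\Big).
\]
Let $\rho$ be the conjunction of $\mathsf{tile}_\tau$ and
\[
\exists x\,v(x)\land\forall x\,\big(v(x)\to v(fx)\land u(x)\land(p_{t_0}(x)\lor\delta(x))\big).
\]
We claim that $\wire\land\rho^*$ is satisfiable in $\Fr(\alpha)$ iff a recurrent tiling exists.

Suppose that it is satisfiable. The wiring is tight, so $\rho$ is realised in its structure. Take $x$ with $v(x)$, and put at $(a,b)\in\mathbb{N}^2$ the tile of $f^ag^bx$. This is a tiling, because $f$ and $g$ commute. If $t_0$ did not occur at any $(a,0)$ with $a\geq a_0$, we could realise $\sigma_2$ by keeping $q$ and reinterpreting $v$ as $\{f^ax: a\geq a_0\}$. So the tiling is recurrent.

Conversely, take a recurrent tiling. For $(a,b)\in\mathbb{Z}^2$, let $\varepsilon(a,b)=1$ if $b=0$, $a\geq0$ and the tile at $(a,0)$ is not $t_0$. Let $\varepsilon(a,b)=0$ otherwise. On $X=\mathbb{Z}^2\times\mathbb{Z}_2$ define
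\begin{gather*}
f(a,b,e)=(a+1,b,e),\qquad g(a,b,e)=(a,b+1,e),\\
h(a,b,e)=(a+1,b+1,e+\varepsilon(a,b)).
\end{gather*}
Lemma \ref{rigid} applies, and $fg=gf$. By recurrence, every forward $f$-orbit contains a point with $\varepsilon=0$, where $hx=fgx$. So $\sigma_2$ is not realisable, and $F_X$ validates $\alpha$. To realise $\rho$, put the tiling on both copies of $\mathbb{N}^2$, let $v$ hold on their bottom rows, and let $q$ hold where $e=0$. This proves the claim, and with it $\Pi^1_1$-hardness.

For finite frames, we use the fact that it is undecidable whether a domino system tiles some torus $\mathbb{Z}_N^2$ \cite{gurevich}. If $\wire\land\mathsf{tile}_\tau^*$ is satisfied in a finite member of $\Fr(\alpha)$, then $f$ and $g$ have finite order, and the tiling constructed above is periodic. Conversely, suppose that $\tau$ tiles $\mathbb{Z}_N^2$; we may assume $N\geq2$. Take $X=\mathbb{Z}_N^2$, the two unit translations $f,g$, and $h=fg$. Then $F_X$ validates $\alpha$ and satisfies $\wire\land\mathsf{tile}_\tau^*$. Thus satisfiability in the finite members of $\Fr(\alpha)$ is undecidable. It is recursively enumerable, so validity is not.
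\end{proof}

\begin{proof}(Theorem \ref{main}, B2)
For a prime $r\geq5$, let $F_r$ be the frame given by Lemma \ref{rigid} for $X=\mathbb{Z}_r$ and $f_jx=x+j$. Let $\kappa_r$ be the local sentence saying that the predicates $p_a$, for $a\in\mathbb{Z}_r$, partition the domain and satisfy $\forall x(p_a(x)\to p_{a+1}(fx))$. It is realisable in $\mathbb{Z}_{r'}$ iff $r$ divides $r'$. So for a set $I$ of such primes, $\wire\land\kappa_r^*$ is satisfiable in $\{F_{r'}:r'\in I\}$ iff $r\in I$. Different sets $I$ therefore give different logics.
\end{proof}

\subsection{Comparison with deterministic and neighbourhood frames}

The frames $F_X$ store information in the sizes of their cells. Some indeterminism is indeed necessary for the negative half of the theorem.

\begin{proposition}\label{det}
For every family $\CC$ and every non-empty class $\KK$ of deterministic stit frames, satisfiability of ability formulas in $\KK$ is NP-complete.
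\end{proposition}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

Disjointness of choices matters as well. A \emph{neighbourhood frame} is a non-empty set $W$ with an upward closed family $N_C\subseteq2^W$ for each $C\in\CC$, where $N_\emptyset=\{W\}$. The formula $[C]\phi$ is true iff the truth set of $\phi$ belongs to $N_C$. As in \cite{khaitovich}, neighbourhoods do not depend on the state. Unlike there, we do not require the minimal neighbourhoods to cover $W$. Independence and similar principles can be included in the formula $\beta$ below. The next observation is a simple case of the filtration argument of Lewis \cite{lewis}.

\begin{proposition}\label{nbh}
For every ability formula $\beta$, the logic of the neighbourhood frames validating $\beta$ is decidable.
\end{proposition}

\begin{proof}
Let $\phi$ be satisfied in such a frame. Let $\pi$ identify the points that agree on the variables of $\phi$. Make $Y$ a $C$-neighbourhood of the quotient iff $\pi^{-1}(Y)\in N_C$. Pulling a valuation back along $\pi$ preserves truth. So the quotient satisfies $\phi$ and validates $\beta$. It has at most $2^m$ points, and there are finitely many such frames to check.
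\end{proof}

For the axiom $\alpha$ of (B1), therefore, no finitely axiomatised class of neighbourhood frames has the ability logic of $\Fr(\alpha)$. A milder form of this gap exists for a single agent. It shows that finite axiomatisability cannot be added to (A1).

\begin{proposition}\label{nfa}
Let $\KK$ be the class of one-agent stit frames whose choices have at most two points. Its ability logic has no axiomatisation in finitely many variables with modus ponens, substitution, necessitation for $\Box$ and replacement of equivalents as rules.
\end{proposition}

\begin{proof}
For $r\geq2$, let $G_r$ be the neighbourhood frame on $\{0,1,\ldots,r\}$ whose neighbourhoods for the agent are the sets with at least two non-zero elements. Consider the formula saying that $p_0,\ldots,p_r$ partition the domain, that $\Diamond p_0$, and that $\neg[1](p_0\lor p_j)$ for $1\leq j\leq r$. It is satisfiable in $G_r$. It is not satisfiable in $\KK$, since the choice containing a $p_0$-point is included in some $p_0\lor p_j$. So $G_r$ does not validate the logic of $\KK$.

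Now take a valuation of $v$ variables on $G_r$, where $r>2^v$. Two distinct non-zero points $j,j'$ satisfy the same variables, hence the same formulas. Build a model on a frame in $\KK$ from disjoint choices: one copy of each two-element subset of $\{1,\ldots,r\}$, and one copy of $\{0,j\}$. A formula true on $\{0,j\}$ is also true on $\{j,j'\}$. So, by induction, each point satisfies the same formulas as its copies. Thus $G_r$ validates all theorems in $v$ variables. The listed rules preserve validity in $G_r$, so these theorems do not axiomatise the logic.
\end{proof}

\section{Conclusion and further research}

For finitely many agents, the ability fragment is well behaved over all classes of stit frames exactly when its coalitions form a hierarchy. The individual fragment of \cite{khaitovich} is NP-complete over every non-empty class of BT+AC frames. Adding the joint ability of two of its agents produces continuum many logics, and a single postulate can then rule out any recursive axiomatisation.

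Several questions remain. We have proved only a lower bound for the logics of the classes $\Fr(\alpha)$ in the non-hierarchical case, and we do not know whether they all belong to $\Pi^1_1$. In the hierarchical case, Proposition \ref{nfa} raises the question of which classes have finitely axiomatisable ability logics. Finally, one may add the epistemic abilities proposed in \cite{khaitovich}. Information states bring further partitions into the frame, and it would be useful to know which principles linking knowledge and choice reproduce the pattern of rows, columns and boxes.

\Appendix

\begin{proof}(Lemma \ref{trees})
Observe first that, at positive height, $Q\preceq P$ holds iff both of the following do:
\begin{itemize}
\item[(a)] there is an injection $\iota$ from the children of $Q$ to those of $P$ with $Q'\preceq\iota(Q')$ for every child $Q'$ of $Q$;
\item[(b)] for every child $P'$ of $P$ there is a child $Q'$ of $Q$ with $Q'\preceq P'$.
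\end{itemize}
Indeed, a surjection gives (b), and any section of it gives (a). Conversely, use $\iota^{-1}$ on the range of $\iota$ and use (b) elsewhere.

(i) By induction on height, there is a colour-preserving map from $P$ onto $Q$ that sends each subtree onto a subtree at the same depth. It sends each $C$-choice onto a $C$-choice.

(ii) We use the following standard facts about better-quasi-orders (bqos) \cite{nash1,nash2}. Every bqo is a well-quasi-order. Well-orders and finite products of bqos are bqos. A quasi-order with an order-reflecting map into a bqo is a bqo. If $Z$ is a bqo, then so are the finite sequences over $Z$ under Higman's embedding order, and the downward closed subsets of $Z$ under inclusion.

We show by induction that the finite trees of each height, taken up to isomorphism, form a bqo. At height $0$ they form a finite power of $\mathbb{N}$. To a finite tree $P$ of height $h+1$, assign a list of its children and the downward closed set
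\[
D(P)=\{R: R\text{ is finite of height }h,\text{ and no child }P'\text{ of }P\text{ has }P'\preceq R\}.
\]
If the list of $Q$ embeds in that of $P$, then (a) holds. If $D(Q)\subseteq D(P)$, then (b) holds, because a child of $P$ lies outside $D(P)$ and hence outside $D(Q)$. So the assignment is an order-reflecting map into a product of two bqos.

(iii) This is clear at height $0$. At greater heights, the induction hypothesis says that the $r$-shape of a child of $P$ determines which children of $Q$ lie below it. Condition (b) then depends only on which shapes occur among the children of $P$. Condition (a) involves at most $r$ of these children, so it depends only on their numbers counted up to $r$.

(iv) and (v) Fix a model of $\phi$ on $P$; for (iv), take $r=1$. We prune the subtrees from the bottom up, maintaining the following invariant, in which truth refers to the original model.
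\begin{quote}
For each colour $b$ and subformula $\psi$, if a subtree has a point of colour $b$ falsifying $\psi$, then so does its pruned version.
\end{quote}
At height $0$, keep $\min(|W_b|,m+r)$ points of each colour $b$, including the required counterexamples. At a higher subtree, first prune all the children. Keep at most $m|B|$ of them to secure the invariant. In addition:
\begin{itemize}
\item for (iv), keep one pruned child of each isomorphism class that occurs;
\item for (v), keep $r$ pruned children of each $r$-shape, or all if there are fewer.
\end{itemize}

Let $Q$ be the result. Each $C$-choice of $Q$ is included in the corresponding choice of $P$. By the invariant, it contains a counterexample to a subformula whenever that choice does. Hence, by induction, subformulas keep their truth values at the points of $Q$. A point falsifying $\neg\phi$ is kept, so $Q$ satisfies $\phi$.

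In case (iv), a computable bound on the sizes of the pruned children bounds the number of their isomorphism classes, and so gives a computable bound at the next height. Also, each pruned subtree lies $\preceq$-below the original one. To see this inductively, send each kept child to its pruned version, and each discarded child to a kept child isomorphic to its pruned version.

In case (v), pruning preserves $r$-shapes, by induction on height. If $s$ bounds the number of $r$-shapes of height at most $d$, then $Q$ has at most $|B|(m+r)(m|B|+rs)^d$ points.
\end{proof}

\begin{proof}(Proposition \ref{det})
Lemma \ref{split} does not depend on $\CC$, so we may assume that $\KK$ is an unbounded subclass of $\FF(S,k)$. Every finite deterministic member of $\FF(S,k)$ is an image of a member of $\KK$, by a product of surjections on choices. It therefore suffices to show that an ability formula satisfiable in a deterministic member of $\FF(S,k)$ is satisfiable in one of polynomial size. This is trivial for $S=\emptyset$, so let $S\neq\emptyset$.

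Take a model of $\phi$, treat $[C]$ as primitive, and write points as $(a,b)$, where $a$ is an $S$-profile and $b\in B$. Fix a witnessing profile for each true subformula $[C]\psi$. Partition the choices of each $i\in S$ into at most $m+1$ \emph{blocks}, so that each choice used by a witness is a block on its own.

Put $r=m|B|$. For each tuple $e=(e_i)_{i\in S}$ of blocks, choose profiles $a^{e,l}\in\prod_ie_i$, for $l\in\mathbb{Z}_r$, with the following property: if a subformula fails at $(a,b)$ for some $a\in\prod_ie_i$, then it fails at some $(a^{e,l},b)$. In the new deterministic model, an agent $i\in S$ chooses a pair $(e_i,l_i)$ with $l_i\in\mathbb{Z}_r$, and the other agents keep their choices. The point $((e_i,l_i)_{i\in S},b)$ copies the valuation of $(a^{e,l},b)$, where $l=\sum_il_i$. There are at most $|B|((m+1)r)^n$ points.

We show by induction that each new point satisfies the same subformulas as the point it copies. If $[C]\psi$ is true, take the blocks of its witness, with arbitrary $l_i$, and the same choices for the members of $C\setminus S$. The resulting new choice copies only points of the witness.

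Suppose that $[C]\psi$ is false, and consider any new $C$-choice. If $S\subseteq C$, it copies exactly an old $C$-choice, and so contains a counterexample to $\psi$. Otherwise, take an old $C$-profile that lies in the chosen blocks on $C\cap S$ and agrees with the new profile on $C\setminus S$. Its choice contains a counterexample $(a,b)$. Let $e$ be the tuple of blocks of $a$. Then some $(a^{e,l},b)$ is a counterexample too. It is copied by a point of the new choice, since an agent in $S\setminus C$ can make the sum equal to $l$.

Finally, some $(a^{e,l},b)$ falsifies $\neg\phi$, and it has a copy. So the new model satisfies $\phi$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{balbiani} Balbiani, P., A. Herzig and N. Troquard, \emph{Alternative axiomatics and complexity of deliberative STIT theories}, Journal of Philosophical Logic \textbf{37} (2008).

\bibitem{belnap} Belnap, N., M. Perloff and M. Xu, ``Facing the Future,'' Oxford University Press, 2001.

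\bibitem{hodkinson} Bezhanishvili, N. and I. Hodkinson, \emph{All normal extensions of S5-squared are finitely axiomatizable}, Studia Logica \textbf{78} (2004).

\bibitem{marx} Bezhanishvili, N. and M. Marx, \emph{All proper normal extensions of S5-square have the polynomial size model property}, Studia Logica \textbf{73} (2003).

\bibitem{dalvi} Dalvi, N. and D. Suciu, \emph{The dichotomy of conjunctive queries on probabilistic structures}, in: Proceedings of PODS, 2007.

\bibitem{gurevich} Gurevich, Y. and I. Koryakov, \emph{Remarks on Berger's paper on the domino problem}, Siberian Mathematical Journal \textbf{13} (1972).

\bibitem{harel} Harel, D., \emph{Recurring dominoes: making the highly undecidable highly understandable}, Annals of Discrete Mathematics \textbf{24} (1985).

\bibitem{herzig} Herzig, A. and F. Schwarzentruber, \emph{Properties of logics of individual and group agency}, in: Advances in Modal Logic 7, 2008.

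\bibitem{horty} Horty, J., ``Agency and Deontic Logic,'' Oxford University Press, 2001.

\bibitem{khaitovich} Khaitovich, D., \emph{Neighbourhood semantics and axioms for strategic fragment of classical stit logic}, arXiv preprint, March 2022.

\bibitem{lewis} Lewis, D., \emph{Intensional logics without iterative axioms}, Journal of Philosophical Logic \textbf{3} (1974).

\bibitem{lorini} Lorini, E. and F. Schwarzentruber, \emph{A logic for reasoning about counterfactual emotions}, Artificial Intelligence \textbf{175} (2011).

\bibitem{nash1} Nash-Williams, C. St. J. A., \emph{On well-quasi-ordering infinite trees}, Proceedings of the Cambridge Philosophical Society \textbf{61} (1965).

\bibitem{nash2} Nash-Williams, C. St. J. A., \emph{On better-quasi-ordering transfinite sequences}, Proceedings of the Cambridge Philosophical Society \textbf{64} (1968).

\bibitem{pauly} Pauly, M., \emph{A modal logic for coalitional power in games}, Journal of Logic and Computation \textbf{12} (2002).

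\bibitem{schwarz} Schwarzentruber, F., \emph{Complexity results of STIT fragments}, Studia Logica \textbf{100} (2012).

\bibitem{semmling} Schwarzentruber, F. and C. Semmling, \emph{STIT is dangerously undecidable}, in: Proceedings of ECAI, 2014.

\bibitem{thomason} Thomason, S. K., \emph{The logical consequence relation of propositional tense logic}, Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik \textbf{21} (1975).

\end{thebibliography}

\end{document}
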